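# Limits of full-likelihood Bayesian inference for the Brown–Resnick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent partitions make it possible to base Bayesian inference for max-stable distributions on the full likelihood. Dombry, Engelke and Oesting (2017) proved asymptotic normality of the posterior median for exactly max-stable data with known margins. We study how far this theory extends in the two-parameter fractional Brown–Resnick model. The sites are not all equidistant, and the prior has a positive continuous density with a mild lower bound at small scales. For block maxima on a rectangular grid we find, for each such prior, the sharp order of the total variation error that the posterior tolerates. With $N$ maxima and a uniform prior on the smoothness this order is $1/N$, and no such prior gives consistency on the whole max-domain of attraction. Under the uniform prior, rank-transformed exact data on a grid give an improper posterior with probability bounded away from zero. This probability tends to one as a square grid expands, uniformly in $N$. For the same prior and general sites, a composite-likelihood posterior that covers all pairs is consistent on the whole domain of attraction if and only if each of its factors involves affinely independent sites.

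## 1. Introduction

Max-stable distributions describe the joint behavior of maxima recorded at several sites. In applications they are approximations, because blocks have finite length and margins have to be estimated. It therefore matters whether a method that is efficient for exact data remains valid when the data are only close to the model.

The density of a $k$-dimensional max-stable vector is a sum

$$f_\theta(y)=\sum_{\tau\in\mathscr P_k}L(y,\tau;\theta)\tag{1}$$

over the partitions of $\{1,\dots,k\}$, where $\tau$ records which maxima stem from the same event. Since the sum is very large, it is often replaced by a product of low-dimensional marginal densities (Padoan et al., 2010; Genton et al., 2011; Huser and Davison, 2013). If occurrence times are observed, a single term of (1) can be used (Stephenson and Tawn, 2005), at the price of an additional bias (Wadsworth, 2015).

Thibaud et al. (2016) treat $\tau$ as a latent variable and thereby reach the posterior distribution of the full likelihood. Dombry, Engelke and Oesting (2017a) develop this method for general models and prove that the posterior median is asymptotically normal. Their Corollary 2 covers the Brown–Resnick model with variogram $|h|^\alpha/s$. In simulations from the logistic domain of attraction they also find the method more robust than the Stephenson–Tawn likelihood.

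The subsequent theory gives sufficient conditions. Dombry, Engelke and Oesting (2017b) prove efficiency of local likelihood maximizers for exact data. The closest work to ours is Padoan and Rizzelli (2022), who prove posterior consistency for semiparametric priors and extend it, under further conditions, to block maxima.

In this paper we give necessary conditions, and matching sufficient ones, for the fractional Brown–Resnick model and priors satisfying condition (P) below. We obtain three results.

* On a rectangular grid, each prior has an explicit tolerance $m_N/N\to0$ for the total variation distance between the block maxima and their limit. Errors of smaller order preserve consistency. For any error rate of larger order that is monotone and at most polynomially decreasing in the block size, there is a fixed distribution, with a density and exact margins, under which the posterior of $\alpha$ converges to $2$. For a uniform prior on $\alpha$ we have $m_N=1$.
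* On a grid, the usual rank transformation already causes a failure for exact data. For uniform or beta priors on $\alpha/2$, the posterior is improper with a probability that does not vanish as $N\to\infty$.
* For these priors, affine independence of the sites decides which composite likelihoods are consistent on the whole domain of attraction. In the plane, order three is the most that can be used. The pairwise and Stephenson–Tawn posteriors are always consistent there.

The cause is that (1) behaves like a mixture. As $\alpha\uparrow2$, some terms diverge on a hyperplane while others stay positive away from it. This kind of degeneracy is classical for normal mixtures (Kiefer and Wolfowitz, 1956), and Fernández and Steel (1999) observed that samples from a null set can make a posterior improper. The special role of $d+1$ sites at $\alpha=2$ appears in Genton et al. (2011). Our consistency proofs adapt the arguments of Wald (1949) and Schwartz (1965).

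Section 2 introduces the model and states bounds on its likelihood. Section 3 proves the sharp threshold. Section 4 treats ranks and alternative likelihoods, and Section 5 discusses the consequences. The remaining proofs are in Appendix A.

## 2. Methodology

### 2.1. Brown–Resnick distributions and their likelihoods

Fix distinct sites $t_1,\dots,t_k\in\mathbb R^d$ whose pairwise distances are not all equal. For $\theta=(s,\alpha)\in\Theta=(0,\infty)\times(0,2)$ put

$$\gamma_{ij}=|t_i-t_j|^\alpha/s,\qquad \kappa=1-\alpha/2\in(0,1).$$

The boundary $\kappa=0$ is Smith's model. We use standard Gumbel margins, that is, logarithms of unit Fréchet variables. This does not change the posterior.

For an *anchor* $p\in\{1,\dots,k\}$, let $\varphi$ be the normal density on $\mathbb R^{k-1}$ with mean $\mu=(-\gamma_{ip}/2)_{i\ne p}$ and covariance $\Sigma=S_\alpha/s$, where

$$S_\alpha=\tfrac12\big(|t_i-t_p|^\alpha+|t_j-t_p|^\alpha-|t_i-t_j|^\alpha\big)_{i,j\neq p}.$$

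The exponent measure $\Lambda$ has the density $\lambda(y)=e^{-y_p}\varphi\{(y_i-y_p)_{i\ne p}\}$, which is the same for every anchor. The Brown–Resnick law $P_\theta$ is the law of the componentwise maximum $Y$ of a Poisson process with intensity $\Lambda$ (Kabluchko et al., 2009; Wadsworth and Tawn, 2014). Its density is (1) with

$$L(y,\tau;\theta)=e^{-V(y)}\prod_{B\in\tau}\omega(B,y),\qquad \omega(B,y)=\int_{u<y_{B^c}}\lambda(y_B,u)\,du .$$

The exponent function satisfies

$$\max_i e^{-y_i}\le V(y)=\sum_p\omega(\{p\},y)\le\sum_i e^{-y_i}.\tag{2}$$

The pairwise extremal coefficients are $\vartheta_{ij}=2\Phi(\sqrt{\gamma_{ij}}/2)$.

We fix a true parameter $\theta_0\in\Theta$ and write $P_0$, $f_0$ and $\mathbb E_0$ for its law, density and expectation. Let $\operatorname{osc}(y)=\max_i y_i-\min_i y_i$. The Poisson point that is largest at site $p$ has increments with density $\varphi$, and these bound $Y_i-Y_p$ from below. Hence, for some $c_0>0$,

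$$\mathbb E_0\exp\{2c_0\operatorname{osc}(Y)^2\}<\infty.\tag{3}$$

A set $B$ of sites is a *degenerate cell* if it is affinely dependent and lies on the boundary of a closed ball that contains no other site. The four corners of a cell of a planar rectangular grid form a degenerate cell.

### 2.2. Priors, data and posterior distributions

Throughout, the prior satisfies the following condition.

**(P)** The probability measure $\pi$ has a positive continuous density on $\Theta$. For some $\nu\ge1$, the conditional density of $s$ satisfies $\pi(s\mid\alpha)\ge\exp(-s^{-\nu})$ whenever $s\le1/\nu$ and $\alpha\ge1$.

This allows gamma, inverse gamma and log-normal priors on $s$, independent of $\alpha$. It does not restrict the decay of the prior at $\alpha=2$. We measure that decay by

$$M(x)=\int\kappa^{-x}\,d\pi\in[1,\infty],\qquad m_N=\min\{m\in\{1,2,\dots\}:M(m)>e^N\}.$$

Since $M(x)\ge u^{-x}\pi(\kappa\le u)$ for every $u\in(0,1)$, we always have $m_N=o(N)$.

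For a law $F$ on $\mathbb R^k$ with standard Gumbel margins, let $F_b$ be the law of $\max(X^{(1)},\dots,X^{(b)})-\log b$, where the $X^{(h)}$ are independent with law $F$. Then $F_b$ also has standard Gumbel margins. The max-domain of attraction $\mathcal D$ consists of those $F$ for which $F_b\to P_0$ weakly. *Block maxima data* are independent vectors $Y^{(1)},\dots,Y^{(N)}$ with law $F_{b_N}$, where $F\in\mathcal D$ and $b_N\to\infty$.

We consider posteriors proportional to $\exp\{\sum_l\ell_\theta(Y^{(l)})\}\,\pi(d\theta)$ for three choices of $\ell_\theta$.

* The *full* posterior uses $\ell_\theta=\log f_\theta$. We write $L_N(\theta)=\prod_l f_\theta(Y^{(l)})$.
* A *composite* posterior uses $\ell_\theta(y)=\sum_{I\in\mathcal I}\log f_{\theta,I}(y_I)$. Here $f_{\theta,I}$ is a marginal density, and $\mathcal I$ is a family of sets of at least two sites such that every pair lies in one of them.
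* The *Stephenson–Tawn* posterior uses $\log L(y,\tau;\theta)$, with $\tau$ the observed partition of occurrence times.

We abbreviate "with probability tending to one" by w.h.p. A posterior is *consistent* if it is proper w.h.p. and the mass of every neighborhood of $\theta_0$ tends to one in probability. It *escapes* if it is almost surely proper and the mass of $\{\alpha\le\alpha_1\}$ tends to zero in probability for every $\alpha_1<2$. In that case the posterior median of $\alpha$ tends to $2$.

Call the data *regular* if their empirical distribution converges weakly to $P_0$ in probability and

$$\frac1N\sum_l w(Y^{(l)})^2=O_P(1),\qquad w(y)=1+\sum_i\big(y_i^2+e^{-y_i}\big).$$

Block maxima data are regular, because their margins are Gumbel. Moreover, a block maximum and its partition converge jointly in law to the distribution with density $L(y,\tau;\theta_0)$ (Stephenson and Tawn, 2005). This follows from the Poisson limit of the shifted block and the continuous mapping theorem.

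### 2.3. Bounds on the likelihood

The positive constants $c,C$ may change from line to line and never depend on $N$, $\theta$ or $y$. Lemmas 1–3 hold for any set of at least two distinct sites, and hence for all margins $f_{\theta,I}$. Extend $S_\alpha$ continuously to $\alpha\in[0,2]$, and let $\rho=\rho(\alpha)$ be its smallest eigenvalue, minimized over the anchors.

**Lemma 1.** *The eigenvalues of $S_\alpha$ lie in $[c\kappa,C]$, and $S_\alpha-S_2=O(\kappa)$. If the sites are affinely independent, then $\rho\ge c$ on $[0,2]$. Otherwise $\det S_\alpha\le C\kappa$.*

**Lemma 2.** *For all $\theta\in\Theta$ and $y\in\mathbb R^k$,*

$$f_\theta(y)\le C(1+s/\rho)^k\exp\big(-cs\,1_{\{\operatorname{osc}(y)\ge1\}}\big).$$

For regular data, w.h.p. a fixed positive fraction of the observations has oscillation at least one. Thus w.h.p., simultaneously for all $\theta$,

$$L_N(\theta)\le\{C(1+s/\rho)^ke^{-cs}\}^N\le(C\kappa^{-k})^N.\tag{4}$$

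The next lemma is the source of all our counterexamples. Put $H(y)=\exp\{-\sum_i(|y_i|+e^{-y_i})\}$.

**Lemma 3.** *There is a constant $A\ge\nu$ such that the following holds for all $R\ge1$, $s\le1/(AR)$ and $\alpha\in(0,2)$.*

*(a) For every $y$, $f_\theta(y)\ge H(y)\exp[-C\{\operatorname{osc}(y)^2+1/s\}/\kappa]$.*

*(b) Suppose that $\operatorname{osc}(y)\le R$, and that $\operatorname{osc}(y_B)\le\sqrt\kappa$ for each of $j\ge0$ disjoint degenerate cells $B$. Then*

$$f_\theta(y)\ge2^{-k}H(y)\big(\kappa^{-1/2}e^{-C/s}\big)^j.$$

*(c) Suppose that $|1/s-1/s_*|\le\sqrt\kappa$ and that the vector $(y_i+|t_i|^2/(2s_*))_i$ has oscillation at most $\sqrt\kappa$. Then $f_\theta(y)\ge H(y)e^{-C/s}$. If the sites are affinely dependent, then $f_\theta(y)\ge H(y)\kappa^{-1/2}e^{-C/s}$.*

By (b), each tied cell contributes a factor $\kappa^{-1/2}$, while the densities of the other observations stay bounded below as $\kappa\to0$.

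The last lemma is a version of Wald's argument.

**Lemma 4.** *Consider the full or a composite likelihood with regular data, or the Stephenson–Tawn likelihood with block maxima data. Put $\bar\ell(\theta)=\mathbb E_0\ell_\theta$.*

*(a) For every $\zeta>0$, w.h.p. $\int\exp\{\sum_l\ell_\theta(Y^{(l)})\}\,d\pi\ge\exp[N\{\bar\ell(\theta_0)-\zeta\}]$.*

*(b) Let $K\subset[0,\infty)\times[0,2]$ be compact. Suppose that $\exp\ell_\theta$ extends to $\theta\in K$ as a bounded function, jointly continuous in the parameter and the observation, and that $\bar\ell(\theta)<\bar\ell(\theta_0)$ on $K$. Then w.h.p. $\sup_K N^{-1}\sum_l\ell_\theta(Y^{(l)})\le\bar\ell(\theta_0)-c$.*

## 3. Asymptotic results

The following theorem identifies $m_N/N$ as the order of approximation error that the full posterior tolerates.

**Theorem 1.** *Let the prior satisfy (P), and let $b_N\to\infty$.*

*(i) If $F\in\mathcal D$ and $\|F_{b_N}-P_0\|_{TV}=o(m_N/N)$, then the full posterior is consistent.*

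*(ii) Suppose that the sites contain a degenerate cell. Let $\varepsilon:[1,\infty)\to(0,1]$ be nonincreasing with limit zero, and let $x^\beta\varepsilon(x)$ be nondecreasing for some $\beta>0$. If $N\varepsilon(b_N)/m_N\to\infty$, then there is an $F\in\mathcal D$ with a Lebesgue density such that*

$$\|F_b-P_0\|_{TV}\le\varepsilon(b)\quad\text{for all }b\ge1$$

*and the full posterior escapes.*

**Remark 1.** If $\alpha$ is uniform under the prior, then $m_N=1$. For a beta prior on $\alpha/2$, $m_N$ is bounded. In these cases the condition in (i) makes the entire sample asymptotically indistinguishable from exact data, and (ii) shows that its order cannot be relaxed. For errors of order $b^{-\beta}$, consistency can fail as soon as $N/b_N^{\beta}\to\infty$, even when the customary bias condition $\sqrt N\,b_N^{-\beta}\to0$ holds. If $\kappa$ has prior density proportional to $e^{-1/\kappa}$, then $m_N\sim N/\log N$ and the tolerance is $1/\log N$.

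**Corollary 1.** *Suppose that the sites contain a degenerate cell. For every prior satisfying (P) and every $b_N\to\infty$, there is an $F\in\mathcal D$ with a density for which the full posterior escapes.*

*Proof.* Put $\varepsilon_0(u)=\sup\{\min(1,\sqrt{m_N/N}):b_N\ge u\}$, which decreases to zero. The function $\varepsilon(x)=\sup_{u\ge1}\varepsilon_0(u)\min(1,u/x)$ satisfies the assumptions of Theorem 1(ii) with $\beta=1$. ∎

*Proof of Theorem 1(i).* Let $\varepsilon_N=\|F_{b_N}-P_0\|_{TV}$. Couple the data with an i.i.d. sample $\tilde Y^{(l)}\sim P_0$ so that $\mathbb P(Y^{(l)}\ne\tilde Y^{(l)})=\varepsilon_N$. Put $r_N=\lfloor(N\varepsilon_Nm_N)^{1/2}\rfloor=o(m_N)$. By Markov's inequality, w.h.p. the two samples differ in at most $r_N$ places. Furthermore,

$$M(2kr_N)=e^{o(N)}.\tag{5}$$

This is trivial when $r_N=0$. Otherwise $2kr_N\le m_N-1$ for large $N$, and Jensen's inequality gives $M(2kr_N)\le M(m_N-1)^{2kr_N/(m_N-1)}$, where $M(m_N-1)\le e^N$.

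W.h.p. there is a set $J$ of $2r_N$ indices that contains all places where the samples differ, and at least $r_N$ indices with $\operatorname{osc}(Y^{(l)})\ge1$. By Lemmas 1 and 2,

$$\prod_{l\in J}f_\theta(Y^{(l)})\le\{C(1+s)/\kappa\}^{2kr_N}e^{-csr_N}\le C^{r_N}\kappa^{-2kr_N}.\tag{6}$$

Let $U$ be a neighborhood of $\theta_0$ with compact closure in $\Theta$. The extremal coefficients at two different distances determine $\theta$ continuously, so $\max_{i,j}|\vartheta_{ij}(\theta)-\vartheta_{ij}(\theta_0)|$ is bounded below on $U^c$. This is the testing criterion of Dombry, Engelke and Oesting (2017a). Since $P_\theta(Y_i\le0,Y_j\le0)=e^{-\vartheta_{ij}}$, Hoeffding's inequality gives, for each fixed $J$, a test $\psi_J$ of $\theta_0$ against $U^c$ based on $(\tilde Y^{(l)})_{l\notin J}$ with both errors uniformly at most $Ce^{-3cN}$. Put

$$Q_J=\int_{U^c}\prod_{l\notin J}\frac{f_\theta}{f_0}(\tilde Y^{(l)})\,\kappa^{-2kr_N}\,d\pi .$$

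Fubini's theorem gives $\mathbb E\{(1-\psi_J)Q_J\}\le Ce^{-3cN}M(2kr_N)$. By (5) and Markov's inequality, $\mathbb P(Q_J>e^{-cN})\le e^{-cN}$ for large $N$. There are only $\binom N{2r_N}=e^{o(N)}$ sets $J$, so w.h.p. $Q_J\le e^{-cN}$ for all of them.

Finally, $\sum_{l\notin J}\log f_0(\tilde Y^{(l)})=N\bar\ell(\theta_0)+o_P(N)$ uniformly in $J$, because $\log f_0$ is $P_0$-integrable and $|J|=o(N)$. Together with (6), this gives w.h.p.

$$\int_{U^c}L_N\,d\pi\le\exp\{N\bar\ell(\theta_0)-cN+o_P(N)\}.$$

The integral over $U$ is finite, and Lemma 4(a) completes the proof. ∎

For the lower bound we move probability mass without changing the margins.

**Lemma 5.** *Let $[a_j,a_j')^k\subset[0,\infty)^k$ be disjoint boxes. On the $j$th box, let $\sigma_j^+$ and $\sigma_j^-$ be absolutely continuous measures of mass $q_j$ with the same univariate margins, and assume $\sigma_j^-\le P_0$. Then $F=P_0+\sum_j(\sigma_j^+-\sigma_j^-)$ is a probability law with a density and Gumbel margins, and*

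$$\|F_b-P_0\|_{TV}\le ek\sum_j bq_j\exp(-be^{-a_j'}).\tag{7}$$

*Proof.* Only (7) needs an argument. Couple $X\sim F$ and $\tilde X\sim P_0$ as follows. With probability $q_j$, draw them from $\sigma_j^+/q_j$ and $\sigma_j^-/q_j$, and call this a *modification at stage $j$*. With the remaining probability, let $X=\tilde X$.

Replace the $b$ vectors of a block one at a time. A modification at stage $j$ can change the maximum only if the maximum of the other $b-1$ vectors has a coordinate below $a_j'$. These vectors have Gumbel margins, so the probability of this is at most $k\exp\{-(b-1)e^{-a_j'}\}$. Summing over the replacements and the stages gives (7). ∎

The law $F_b$ is absolutely continuous as well. Indeed, for each assignment of sites to occurrence times, the maximum coincides with a vector made of independent subvectors that have densities.

Let $\mathbf 1=(1,\dots,1)$, and let $U_x$ be the uniform law on $x+[0,1)^k$. For $1/\delta\in\mathbb N$, let $D_x^\delta$ be the uniform law on the union of the cubes $x+h\delta\mathbf 1+[0,\delta)^k$, $h=0,\dots,1/\delta-1$. The laws $U_x$ and $D_x^\delta$ have the same margins, and $\operatorname{osc}(y-x)\le\delta$ under $D_x^\delta$.

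*Proof of Theorem 1(ii). Step 1: the distribution.* The one-block term of (1) shows that

$$f_0(y)\ge c\,e^{-\max_i y_i}\qquad\text{if }y\ge0\text{ and }\operatorname{osc}(y)\le2.\tag{8}$$

For small $c_1>0$ we can therefore apply Lemma 5 on the boxes $[j,j+1)^k$, $j\ge0$, with

$$q_j=c_1\varepsilon(e^j)e^{-j},\qquad\sigma_j^-=q_jU_{j\mathbf 1},\qquad\sigma_j^+=q_jD_{j\mathbf 1}^{\delta_j}.$$

The meshes $\delta_j$ are chosen below. With $x_j=be^{-j}$ we have $\varepsilon(e^j)\le\varepsilon(b)\max(1,x_j)^\beta$. So (7) is at most

$$ekc_1\varepsilon(b)\sum_jx_j\max(1,x_j)^\beta e^{-x_j/e}.$$

The sum is bounded uniformly in $b$. Hence $\|F_b-P_0\|_{TV}\le\varepsilon(b)$ if $c_1$ is small enough, and $F\in\mathcal D$.

*Step 2: nearly tied maxima.* Let $b=b_N$ and $j=j(N)=\lfloor\log b\rfloor$. Consider the event that one vector of a block is modified at stage $j$ and all others lie below $j\mathbf 1$. For large $N$, its probability is at least

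$$bq_j(1-ke^{-j})^{b-1}\ge c_2\varepsilon(b),$$

where $c_2$ does not depend on the meshes. Since $N\varepsilon(b_N)\to\infty$, w.h.p. at least $n_N=\lfloor c_2N\varepsilon(b_N)/2\rfloor$ observations have oscillation at most $\delta_{j(N)}$.

We have $n_N/m_N\to\infty$, so Jensen's inequality gives $M(n_N/4)>\exp\{Nn_N/(4m_N)\}$ for large $N$. Each $j$ equals $j(N)$ for only finitely many $N$. By monotone convergence we can choose the meshes so small that, for all large $N$,

$$\int_{\{\kappa\ge\delta_{j(N)}^2\}}\kappa^{-n_N/4}\,d\pi\ge\exp\{Nn_N/(4m_N)\}.\tag{9}$$

This fixes $F$.

*Step 3: the likelihood near the boundary.* The coupling of Lemma 5 moves every coordinate of a block maximum by at most one. Write $o_l=\operatorname{osc}(Y^{(l)})$. By (3), the Gumbel margins and the law of large numbers, w.h.p.

$$\sum_le^{c_0o_l^2}\le CN,\qquad\sum_l\log H(Y^{(l)})\ge-CN.\tag{10}$$

For $\delta_{j(N)}^2\le\kappa\le1/e$, let

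$$R=\{\min(\log(1/\kappa),\log N)\}^{2/3},\qquad\frac1{2AR}\le s\le\frac1{AR}.$$

Apply Lemma 3(b) with one cell to $n_N$ of the nearly tied observations, and with no cell to the other observations with $o_l\le R$. Apply Lemma 3(a) to the rest, for which $1/s\le2Ao_l^2$. This gives

$$\log L_N(\theta)\ge-CN+n_N\Big(\frac12\log\frac1\kappa-CR\Big)-\frac C\kappa\sum_lo_l^21_{\{o_l>R\}}.$$

If $R=(\log N)^{2/3}$, the last sum is empty for large $N$, by (10). Otherwise $R^2=\{\log(1/\kappa)\}^{4/3}$, and (10) bounds the last term in absolute value by $CN\kappa^{-1}e^{-c_0R^2/2}\le CN$. Also $CR\le\frac14\log(1/\kappa)+C'$ and $n_N\le N$. Thus, uniformly over these parameters,

$$L_N(\theta)\ge e^{-CN}\kappa^{-n_N/4}.$$

By (P), the stated interval for $s$ has conditional prior mass at least $e^{-N}$ for large $N$. The region $\kappa>1/e$ contributes at most $e^N$ to (9). Therefore w.h.p.

$$\frac1N\log\int L_N\,d\pi\ge\frac{n_N}{4m_N}-C\longrightarrow\infty.$$

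*Step 4: conclusion.* As a function of the data, $\int L_N\,d\pi$ has Lebesgue integral one. The data are absolutely continuous, so the posterior is almost surely proper. For fixed $\alpha_1<2$, (4) gives $\int_{\{\alpha\le\alpha_1\}}L_N\,d\pi\le e^{CN}$ w.h.p. Hence the posterior escapes. ∎

## 4. Examples

The distribution in Theorem 1(ii) was built for the purpose. We now show that a standard preprocessing step reaches the same singularity, and then determine which other likelihoods avoid it. The proofs are in Appendix A.

### 4.1. Rank-transformed data

Unknown margins are commonly removed by ranks (Genest et al., 1995). Let $Y^{(1)},\dots,Y^{(N)}$ be an exact i.i.d. sample from $P_0$, and let $R_i^{(l)}$ be the rank of $Y_i^{(l)}$ among the observations at site $i$. The *rank posterior* is computed from the pseudo-observations

$$\hat Y_i^{(l)}=-\log\big[-\log\{R_i^{(l)}/(N+1)\}\big].$$

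**Theorem 2.** *Let the prior satisfy (P), and let $u_N$ be the probability that the full rank posterior is improper.*

*(i) Suppose that the sites contain a degenerate cell. If $M(m/2)=\infty$ for an integer $m\ge1$, then $\inf_{N\ge m}u_N>0$. If $M(x)<\infty$ for all $x$, then $u_N\to0$.*

*(ii) Suppose that $M(x)=\infty$ for some $x$. For the sites $\{1,\dots,n\}^2$, with $\theta_0$ and $\pi$ fixed, $\inf_{N\ge1}u_N\to1$ as $n\to\infty$.*

**Remark 2.** For the uniform prior on $\alpha$ we can take $m=2$. The proof then gives a criterion that can be read off a table of annual maxima. The rank posterior is improper whenever two disjoint grid cells each have the record values at their four corners in a single year. One such cell already makes the likelihood unbounded.

### 4.2. Composite and Stephenson–Tawn likelihoods

The next result does not require a degenerate cell. It includes the full likelihood as the case $\mathcal I=\{\{1,\dots,k\}\}$.

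**Theorem 3.** *Let the prior satisfy (P), and let $b_N\to\infty$.*

*(i) If every $I\in\mathcal I$ is affinely independent, then the composite posterior is consistent for every $F\in\mathcal D$. It is also consistent for rank-transformed exact data.*

*(ii) Suppose that some $I\in\mathcal I$ is affinely dependent and that $M(x)=\infty$ for some $x$. Then there is an $F\in\mathcal D$ with a density for which the composite posterior is inconsistent. More precisely, along a subsequence, for all $\alpha_1<2$ and $\zeta>0$, w.h.p. it is either improper or gives mass less than $\zeta$ to $\{\alpha\le\alpha_1\}$. For the full likelihood it is almost surely proper.*

*(iii) The Stephenson–Tawn posterior is consistent for every $F\in\mathcal D$.*

**Corollary 2.** *Let the sites be planar, and let the prior satisfy (P) with $\alpha$ uniform. The posterior based on all margins of order $j$, $2\le j\le k$, is consistent for every $F\in\mathcal D$ if and only if either $j=2$, or $j=3$ and no three sites are collinear.*

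## 5. Discussion

Our results leave the theorems of Dombry, Engelke and Oesting (2017a) intact, and they do not concern the logistic model of their simulations. They show that the robustness observed there has no general counterpart for the Brown–Resnick model. Observed partitions may add bias, but they force many observations into the term of (1) that degenerates, and this rules out the boundary. Latent partitions let a few observations use that term while all others avoid it.

There is a simple remedy. Suppose that the prior is restricted to $\alpha\le\alpha_1$, for some $\alpha_1<2$ above the true value. Then $\rho$ is bounded below, and the proof of Theorem 3(i) applies to the full likelihood. The full posterior is then consistent on all of $\mathcal D$ and for ranks. Corollary 1 shows that, on a grid, no rate of decay of a prior satisfying (P) can replace this truncation.

Finally, the theorems describe the posterior distribution rather than a finite run of a sampler. The dominant mass may sit at extremely small $\kappa$, so a chain started near $\theta_0$ may never visit it and may appear well behaved. Hobert and Casella (1996) describe this danger for improper posteriors in mixed models.

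## Appendix A: Proofs postponed from Sections 2 and 4

### A.1. Proofs from Subsection 2.3

*Proof of Lemma 1.* The upper bound and $S_\alpha-S_2=O(\kappa)$ hold because the entries are Lipschitz in $\alpha$. Extend $x\in\mathbb R^{k-1}$ by $x_p=-\sum_{i\ne p}x_i$. From

$$|h|^\alpha=\frac{\alpha}{2\Gamma(\kappa)}\int_0^\infty(1-e^{-u|h|^2})u^{-1-\alpha/2}\,du$$

we obtain

$$x^\top S_\alpha x=-\frac12\sum_{i,j}x_ix_j|t_i-t_j|^\alpha=\frac{\alpha}{4\Gamma(\kappa)}\int_0^\infty\sum_{i,j}x_ix_je^{-u|t_i-t_j|^2}u^{-1-\alpha/2}\,du.$$

The inner sum is nonnegative, and it is at least $|x|^2/2$ for $u\ge u_0$, where $u_0\ge1$ depends only on the sites. Since $1/\Gamma(\kappa)\ge\kappa$, we get $x^\top S_\alpha x\ge\kappa|x|^2/(4u_0)$.

The matrix $S_2$ is the Gram matrix of the vectors $t_i-t_p$. It is nonsingular exactly when the sites are affinely independent. In that case $\rho$ is positive and continuous on $[0,2]$. Otherwise the smallest eigenvalue of $S_\alpha$ is at most $C\kappa$. ∎

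*Proof of Lemma 2.* Choose an anchor $p\in B$. Extending the integral in $\omega(B,y)$ to the whole space leaves a marginal normal density, so

$$\omega(B,y)\le e^{-y_p}(s/\rho)^{(|B|-1)/2}.\tag{11}$$

By (2), the product of $e^{-V}$ and the factors $e^{-y_p}$ over the blocks of $\tau$ is at most $e^{-V}V^{|\tau|}\le C$. This proves the bound without the exponential factor, and hence the lemma for bounded $s$.

Now let $\operatorname{osc}(y)\ge1$, and let $p$ and $q$ index a largest and a smallest coordinate. Use $p$ as the anchor of its block. The argument $g$ of $\varphi$ satisfies $g_q\le-1$ throughout the integral for this block. For large $s$ we have $|\mu_q|\le1/2$, and so $(g-\mu)^\top\Sigma^{-1}(g-\mu)\ge cs$. Hence $\varphi(g)$ is at most $Ce^{-cs}$ times the $\mathcal N(\mu,2\Sigma)$ density. For this block, (11) gains the factor $Ce^{-cs}$. ∎

*Proof of Lemma 3.* By (2), the product of $e^{-V}$ and the anchor factors $e^{-y_p}$ of any partition is at least $H(y)$. Write $\|x\|^2=x^\top\Sigma^{-1}x$. Lemma 1 gives $\|x\|^2\le Cs|x|^2/\kappa$. As $s\le1$, the normalizing constant of $\varphi$ is at least $e^{-C/s}$. For affinely dependent sites it is at least $\kappa^{-1/2}e^{-C/s}$.

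(a) Keep the one-block term, and use $|\mu|\le C/s$.

For the other two parts, fix $z\in\mathbb R^d$ and define

$$v_i=\frac{|t_p-z|^2-|t_i-z|^2}{2s}=-\frac{|t_i-t_p|^2}{2s}+\frac{\langle t_i-t_p,z-t_p\rangle}{s},\qquad i\ne p.$$

The vector of inner products lies in the range of the Gram matrix $S_2$, so it equals $S_2\xi$ for a fixed vector $\xi$. Thus $s(v-\mu)=S_\alpha\xi+O(\kappa)$, and

$$\|v-\mu\|^2\le\frac2s\big(\xi^\top S_\alpha\xi+C\kappa\big)\le\frac Cs,\tag{12}$$

uniformly in $\kappa$. Only finitely many points $z$ will be used.

(c) Take $z=0$. The vector $g=(y_i-y_p)_{i\ne p}$ satisfies $|g-v|\le C\sqrt\kappa$. By (12), $\|g-\mu\|^2\le C/s$, and the one-block term gives both claims.

(b) Use the partition into the $j$ cells and singletons. We have $\mu_i\le-c/s$, $\Sigma_{ii}\le C/s$ and $y_i-y_p\ge-1/(As)$. If $A$ is large, Chebyshev's inequality therefore gives

$$\omega(\{p\},y)\ge e^{-y_p}/2.$$

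For a cell $B$, take $p\in B$ and let $z$ be the center of its ball. Then $v_i=0$ for $i\in B\setminus\{p\}$, and $v_i\le-c/s$ for $i\notin B$. Define $v'$ by $v_i'=y_i-y_p$ on $B\setminus\{p\}$ and $v_i'=v_i$ elsewhere. Since $|v'-v|\le C\sqrt\kappa$, the bound (12) also holds for $v'$. The inequality $\|v'-\mu+h\|^2/2\le\|v'-\mu\|^2+\|h\|^2$ yields

$$\varphi(v'+h)\ge e^{-C/s}\varphi^\circ(h),$$

where $\varphi^\circ$ is the $\mathcal N(0,\Sigma/2)$ density.

For large $A$, the integral defining $\omega(B,y)$ includes all $h$ with $h_{B\setminus\{p\}}=0$ and $h_i\le c/(2s)$ for $i\notin B$. Under $\varphi^\circ$, given $h_{B\setminus\{p\}}=0$, the other coordinates are centered with variances at most $C/s$. So they satisfy these inequalities with probability at least $1/2$. By Lemma 1 applied to $B$, the marginal density of $h_{B\setminus\{p\}}$ at zero is at least $\kappa^{-1/2}e^{-C/s}$. Hence $\omega(B,y)\ge e^{-y_p}\kappa^{-1/2}e^{-C/s}$. Multiplying the weights proves (b). ∎

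*Proof of Lemma 4.* (a) Let $\theta$ range over a compact subset of $\Theta$. Integrating over a unit cube just below $y_{B^c}$ gives $\omega(B,y)\ge\exp\{-C(1+|y|^2)\}$. With (2) and Lemma 2, this shows $|\ell_\theta|\le Cw$.

For a closed ball $O\subset\Theta$ around $\theta_0$, the function $h=\inf_{\theta\in O}\ell_\theta$ is continuous and $|h|\le Cw$. If $O$ is small, dominated convergence gives $\mathbb E_0h>\bar\ell(\theta_0)-\zeta/2$. The empirical mean of $h$ converges to $\mathbb E_0h$ in probability, by weak convergence and the bound on $w^2$. Integrating over $O$ proves (a).

(b) For $\theta\in K$, take a small closed neighborhood $O$ in $K$ and a large $T$. Then $h=\max(-T,\sup_{\theta'\in O}\ell_{\theta'})$ is bounded and continuous. By monotone convergence, $O$ and $T$ can be chosen so that $\mathbb E_0h<\bar\ell(\theta_0)$. The empirical mean of $h$ converges in probability, and finitely many such neighborhoods cover $K$. ∎

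### A.2. Proofs from Subsection 4.1

*Proof of Theorem 2.* We begin with a deterministic statement. Suppose that a data set contains $m$ pairs $(l,B)$ such that $B$ is a degenerate cell on which the $l$th observation is constant, and that cells with the same $l$ are disjoint. Choose $R\ge1$ above all oscillations in the data. By Lemma 3(b), $L_N(\theta)\ge c'\kappa^{-m/2}$ for all $\alpha$ and all $s\in[1/(2AR),1/(AR)]$, where $c'>0$ depends on the data. By (P), this interval has conditional prior mass bounded below for $\alpha\ge1$. Hence

$$M(m/2)=\infty\quad\Longrightarrow\quad\int L_N\,d\pi=\infty.\tag{13}$$

Next, superpose the $N$ Poisson processes that generate the observations and subtract $\log N$. The result is a Poisson process $\Pi$ with intensity $\Lambda$, whatever $N$ is. Its points carry independent uniform labels in $\{1,\dots,N\}$.

(i) With a positive probability that does not depend on $N$, the process $\Pi$ has exactly one point in each cube $(j-1,j]^k$, $j=1,\dots,m$, and no other point outside $(-\infty,0]^k$. For $N\ge m$, these points have distinct labels with probability at least $m!/m^m$. The corresponding $m$ observations then have constant rank vectors, and (13) applies.

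For the converse, note that the pseudo-observations are regular. Weak convergence follows from the Glivenko–Cantelli theorem at each site. The empirical mean of $w^2$ is bounded by a Riemann sum of $C\{1+\log^4u+\log^4(1-u)\}$ on $(0,1)$. Thus (4) gives $\int L_N\,d\pi\le C^NM(kN)<\infty$ w.h.p.

(ii) The grid contains $\lfloor n/2\rfloor^2$ disjoint unit squares. For such a square $B$, let $E_B$ be the event that one point of $\Pi$ is largest at all four corners. This is the extremal concurrence event of Dombry et al. (2018). Its probability is positive and does not depend on $B$, $n$ or $N$. On $E_B$, one observation has rank $N$ at all four corners. By (13), it suffices to show that the number of events $E_B$ that occur tends to infinity in probability. The law of this number does not depend on $N$.

For $x>0$, put $G_B=\{y:\max_{i\in B}y_i>-x\}$. For two squares $B,B'$, define the concurrence event at $B$ anew using only the points in $G_B\setminus G_{B'}$, and the one at $B'$ using only the points in $G_{B'}\setminus G_B$. The new events are independent. They agree with $E_B$ and $E_{B'}$ unless one of the eight maxima is at most $-x$, or $\Pi$ has a point in $G_B\cap G_{B'}$. This exception has probability at most

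$$8\exp(-e^x)+e^x\sum_{i\in B,\,j\in B'}(2-\vartheta_{ij}).$$

As $\vartheta_{ij}\to2$ at large distances and $x$ is arbitrary, the covariance of $1_{E_B}$ and $1_{E_{B'}}$ tends to zero as the distance between the squares grows. By Chebyshev's inequality, the fraction of squares on which $E_B$ occurs converges in probability to $\mathbb P(E_B)>0$. ∎

### A.3. Proofs from Subsection 4.2

*Proof of Theorem 3(i).* Both kinds of data are regular. By Lemma 1, $\rho$ is bounded below for every $I\in\mathcal I$. Applying the first bound in (4) to each margin, we find $s_1$ such that w.h.p. the average log-likelihood is below $\bar\ell(\theta_0)-1$ for all $s\ge s_1$.

Each $f_{\theta,I}$ extends to a bounded, jointly continuous family of densities on $[0,s_1]\times[0,2]$. For $s>0$ this holds because $\Sigma$ is nonsingular. As $s\to0$, (11) shows that the weights of blocks with at least two sites vanish, while $\omega(\{p\},y)\to e^{-y_p}$. Both limits are uniform in $\alpha$ and locally uniform in $y$. By (2), the limiting density is that of independent Gumbel variables.

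Every $\theta\ne\theta_0$ in this rectangle differs from $\theta_0$ in some pairwise extremal coefficient. Jensen's inequality therefore gives $\bar\ell(\theta)<\bar\ell(\theta_0)$. Apply Lemma 4(b) to the rectangle minus an open neighborhood of $\theta_0$, and compare with Lemma 4(a). ∎

*Proof of Theorem 3(ii).* Fix an integer $m$ with $M(m)=\infty$, and take $A$ large enough for all margins in $\mathcal I$. We use Lemma 5, with one stage for each term of a rapidly increasing sequence $N_j$.

*Step 1: the distribution.* At stage $j$ write $N=N_j$ and $b=b_N$, and put

$$R=(\log N)^{2/3},\qquad s_*=\frac1{2AR},\qquad v_i=\frac{\max_p|t_p|^2-|t_i|^2}{2s_*},$$

$$r=\lceil R+\max_iv_i\rceil=O(R),\qquad a=\log b+r.$$

With $e_i$ the $i$th unit vector, define

$$\sigma_j^+=\frac j{Nb}\Big(D^{\delta_j}_{a\mathbf 1+v}+\sum_{i=1}^k\sum_{h=0}^{r-1}U_{(a+hv_i/r)\mathbf 1}\Big),$$

$$\sigma_j^-=\frac j{Nb}\Big(U_{a\mathbf 1}+\sum_{i=1}^k\sum_{h=0}^{r-1}U_{(a+hv_i/r)\mathbf 1+(v_i/r)e_i}\Big).$$

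The difference of their $i$th margins telescopes to zero. Both measures live on $[a,a+r+1)^k$ and have mass $q_j=j(1+kr)/(Nb)$. The measure $\sigma_j^-$ has density at most $q_j$ and is carried by $\{\operatorname{osc}\le2\}$. Since $r=o(\log N)$, for fixed $j$,

$$q_je^{a+r+1}=j(1+kr)e^{2r+1}/N\to0\qquad\text{as }N\to\infty.$$

We can therefore choose $N_j$ inductively so large that the following conditions hold.

1. The box lies above all earlier boxes, and $R\ge\max(j,2)$.
2. We have $q_je^{a+r+1}\le2^{-j}$ and, by (8), $\sigma_j^-\le P_0$.
3. All earlier boxes have side length at most $R/4$.
4. We have $N_{j'}b_{N_{j'}}q_j\le2^{-j}$ for all $j'<j$.

Then choose $\delta_j$ so small that

$$\int_{\{\delta_j^2\le\kappa\le1/2\}}\kappa^{-m}\,d\pi\ge e^{N_j^2}.\tag{14}$$

By condition 2, the bound (7) at a general block size $b$ is at most $ek\sum_j2^{-j}x_je^{-x_j}$, where $x_j=be^{-a_j'}$ and $a_j'$ is the upper end of the $j$th box. This tends to zero as $b\to\infty$, so $F\in\mathcal D$.

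*Step 2: the sample.* Let $N=N_j$ and $j\to\infty$. By condition 4, w.h.p. none of the $Nb$ underlying vectors is modified at a later stage. The probability that a vector modified at stage $j$ shares its block with another vector having a coordinate above $a$ is at most

$$Nbq_j\cdot bke^{-a}=jk(1+kr)e^{-r}\to0.$$

So w.h.p. each such vector is itself the maximum of its block. It either has oscillation at most one or comes from $D^{\delta_j}_{a\mathbf 1+v}$. Call the latter observations *parabolic*. The number of vectors from this component is binomial with mean $j$, so w.h.p. it lies between $2m+1$ and $2j$.

In all other blocks, condition 3 shows that the maximum is within $R/4$ of the coupled exact maximum in every coordinate. By (3), w.h.p. all exact maxima have oscillation at most $R/2$. Thus w.h.p. every observation that is not parabolic has oscillation at most $R$.

*Step 3: the posterior.* Let $\delta_j^2\le\kappa\le1/2$ and $|1/s-1/s_*|\le\sqrt\kappa$, so that $AR\le1/s\le3AR$. In each margin, apply Lemma 3(c) to the parabolic observations and Lemma 3(b), with no cell, to the others. At least one margin is affinely dependent. The second bound in (10) holds because the margins are Gumbel, and $jR\le R^2=o(N)$. Hence the composite likelihood is at least $e^{-CN}\kappa^{-m-1/2}$.

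By (P), the stated set of values of $s$ has conditional prior mass at least $\sqrt\kappa\,e^{-N}$ for large $j$. By (14), the normalizing integral is therefore at least $e^{N^2-CN}$ w.h.p. By (4), applied to each margin, the part of this integral over $\{\alpha\le\alpha_1\}$ is at most $e^{CN}$ w.h.p. This proves the assertion. For the full likelihood, properness follows as in Step 4 of the proof of Theorem 1(ii). ∎

*Proof of Theorem 3(iii).* Let $n$ be the number of observations that lie in $[0,1]^k$ and whose partition has one block. By joint convergence of maxima and partitions, $n/N$ has a positive limit in probability. For every anchor, the empirical covariance matrix of the increments $(Y_i-Y_p)_{i\ne p}$ over these observations has a positive definite limit. Each of them has likelihood at most $\varphi\{(Y_i-Y_p)_{i\ne p}\}$. So w.h.p. their total log-likelihood is, for all $\theta$, at most

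$$-\frac n2\big(\log\det\Sigma+c\operatorname{tr}\Sigma^{-1}\big).$$

Put $x=s/\rho$, and take an anchor at which the minimum defining $\rho$ is attained. Then $\operatorname{tr}\Sigma^{-1}\ge x$. The largest eigenvalue of $\Sigma$ is at least $c/s$, so $\det\Sigma\ge(c/s)x^{-(k-2)}$. Lemma 2 bounds the contributions of the other observations, since $L(y,\tau;\theta)\le f_\theta(y)$. The average log-likelihood is therefore at most

$$C+C\log(1+x)-cx+\frac n{2N}\log s.$$

Since $s\le Cx$, this is w.h.p. below $\bar\ell(\theta_0)-1$ outside a set

$$K=\{(s,\alpha):\ \alpha\in[0,2],\ c_3\le s\le C_3\rho(\alpha)\}$$

with suitable constants $c_3,C_3>0$. The set $K$ is compact, and $\Sigma$ is nonsingular on it. Thus $L(\cdot,\cdot;\theta)$ is a bounded, jointly continuous family of probability densities on $K$. For $\theta\ne\theta_0$ it differs from $L(\cdot,\cdot;\theta_0)$, so $\bar\ell(\theta)<\bar\ell(\theta_0)$. Lemma 4(b), applied to $K$ minus an open neighborhood of $\theta_0$, and Lemma 4(a) complete the proof. ∎
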